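\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\avg}{\mathop{\mathrm{avg}}\nolimits}
\newcommand{\Rnd}{\mathrm{Rnd}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\p}[1]{\mathit{#1}}

\begin{document}

\title{Applying Non-Interfering Exogenous Events Simultaneously in Relational MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Applying Non-Interfering Exogenous Events Simultaneously}
\institute{}
\maketitle

\begin{abstract}
In a service domain every object has its own exogenous event at each time step. The events are treated as simultaneous because all orders of applying them give the same result. We ask whether independence of order makes them simultaneous in a computational sense. For {\em closure events}, which only add facts, have monotone conditions, and are idempotent, we prove that it does: $O(\log n)$ simultaneous steps reproduce the effect of all $n$ events, and every such event needs either $O(1)$ or $\Theta(\log n)$ steps. It follows that a value function can be regressed exactly through deterministic closure events with $O(\log n)$ variables, which is optimal. For general events the answer is negative unless NC $=$ P. We construct a single quantifier-free event that is order independent on every state and whose combined effect is P-complete. We also show that order independence is undecidable.
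\end{abstract}

\section{Introduction}

Relational Markov Decision Processes describe a planning problem for any number of objects, and symbolic dynamic programming aims to solve it without fixing that number \cite{BRP01,KS17}. Joshi, Khardon, Tadepalli, Raghavan and Fern \cite{JKTRF13} extended this approach to {\em service domains}, in which every object $i$ has an exogenous event $E(i)$ at every time step. In their inventory control (IC) domain, $E(i)$ is the possible arrival of a customer at shop $i$. Their basic assumption, {\bf A1}, is that the events do not interfere: they are regarded as simultaneous, and executing them one at a time gives the same result in every order. Their analysis also uses an assumption {\bf A2}, that $E(i)$ changes only unary properties of $i$, but they point out that their algorithm can be run without it. Natural events do violate {\bf A2}. A customer may drain a shared warehouse, and a relay that comes on line may connect its neighbors.

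This paper asks what {\bf A1} provides on its own. {\em If the events can be applied in any order, can they be applied at the same time?} The question matters for symbolic planning, because regression through $n$ successive events amounts to grounding the problem. The immediate answer is no, since the pivot steps of Warshall's transitive closure algorithm \cite{Warshall62} satisfy {\bf A1} and cannot be merged into one step. But transitive closure can also be computed by repeated squaring, that is, by applying all the pivots together $\log n$ times. We want to know whether this is a special feature of paths or a consequence of order independence.

Our first contribution shows that it is a consequence of order independence for all {\em closure events}: those that only add facts, have monotone conditions, and do nothing when immediately repeated. For predicates of any arity, $O(\log n)$ simultaneous steps suffice, and no growth rate between constant and logarithmic occurs. This yields exact regression with $O(\log n)$ variables, with a matching lower bound. Our second contribution shows that {\bf A1} alone gives no such guarantee. One fixed deterministic event satisfies {\bf A1} on all states and solves a P-complete problem within a single time step. The same method shows that {\bf A1} is undecidable.

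The composition of exogenous events is discussed in \cite{BDH99,KS17}, but to our knowledge these questions have not been studied in planning. The closest work is in database theory. Andries et al.\ \cite{ACPV01} compare sequential and parallel application of an update to a set of receivers, and prove that order independence is undecidable for updates written in relational algebra. Recursion over the elements of an ordered set is known to reach all of P \cite{IPS96,ST97}. In those settings a single update can quantify over the database, so it can ignore its argument and simulate a step of an arbitrary computation. An event in a service domain has no quantifiers. It computes the new value of an atom from a constant number of bits, and the order of the events determines which bits these are. Quantifier-free updates are studied in dynamic complexity \cite{GMS12}, where a related consistency problem is undecidable \cite{SVZ15}. There the auxiliary relations start from a prescribed initialization, whereas {\bf A1} must hold from every state. This is the main difficulty in our hardness proof.

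For Datalog, Ullman and Van Gelder \cite{UVG88} showed that proof trees of polynomial size imply fast parallel evaluation; see \cite{FKR25} for recent developments. For constraint satisfaction, near-unanimity polymorphisms lead to such evaluation \cite{DK08,BKW12}. Our first result gives a different sufficient condition, which applies to nonlinear rules of any arity and can be verified by a finite test.

\section{Preliminaries: Events in Service Domains}

\noindent{\bf States and Events:}
Fix a finite signature of constants and predicates of positive arity. A {\em state} is a finite interpretation. We write $n$ for its number of objects and $K$ for the set of objects named by constants. For a nonempty $W\supseteq K$, the state $s|W$ is the restriction of $s$ to $W$.

As in \cite{JKTRF13}, a deterministic event $E$ is given by one truth value diagram (TVD) for each predicate $p$. This is a quantifier-free formula with equality, in the variables $i$ and $y$ only, that gives the value of $p(y)$ after $E(i)$. Here $y$ may be a tuple. Let $E_i(s)$ be the resulting state. Because TVDs introduce no variables, events are {\em local}:
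\begin{equation}\label{eq:local}
E_i(s|W)=E_i(s)|W \qquad\mbox{whenever } K\cup\{i\}\subseteq W .
\end{equation}

\noindent{\bf Rounds and Simultaneous Steps:}
A {\em round} applies $E(i)$ once for each object $i$, in some order. The event satisfies {\bf A1} if, from every state $s$, all rounds end in the same state, denoted $\Rnd(s)$.

In a {\em simultaneous step} all the events read the same state. Formally, an atom has different values in $s$ and $\Sim(s)$ if and only if it has different values in $s$ and $E_i(s)$ for some $i$. In the case analyzed in \cite{JKTRF13}, $E(i)$ changes only unary atoms of $i$ and no other event reads them, so $\Rnd=\Sim$.

An event may also have finitely many random variants. Suppose that their probabilities depend only on predicates that no event changes, as in IC. Then all the variants can be drawn first and recorded in new unary predicates, with every truth assignment naming some variant. What remains is a deterministic event. Our bound on simultaneous steps applies to this event, and thus assumes order independence for each choice of variants. Our negative results use a single variant. From now on events are deterministic.

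\smallskip
\noindent{\bf Value Functions:}
A generalized first order decision diagram (GFODD) \cite{JKK11} consists of a sequence of aggregations, each $\max$, $\min$ or $\avg$ over one variable, followed by a non-negative function of finitely many atoms. The {\em regression} of $V$ through a round is the function $V(\Rnd(s))$. The template method of \cite{JKTRF13} maintains diagrams of the form $\max_x\avg_y f(x,y)$, where $x$ is a tuple and $y$ is one variable.

\smallskip
\noindent{\bf Example: Relay Domain.}
There is a binary predicate $\p{link}$ and a unary predicate $\p{depot}$. The event $E(i)$ brings relay $i$ on line. It leaves $\p{depot}$ unchanged, and its TVD for $\p{link}(x,y)$ is
\[
\p{link}(x,y)\vee\big(\p{link}(x,i)\wedge \p{link}(i,y)\big).
\]
Every round computes the transitive closure \cite{Warshall62}, so {\bf A1} holds. On a directed path, $\lceil\log_2(n-1)\rceil$ simultaneous steps are needed to reach the same state. The reward $R=\max_x\avg_y[\p{depot}(x)\wedge \p{link}(x,y)]$ is the largest fraction of objects served by one depot.

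\section{Model and Bounds for Closure Events}

We call $E$ a {\em closure event} if the predicates can be divided into static and dynamic ones so that the following conditions hold.
\begin{enumerate}
\item Static predicates never change. The TVD of a dynamic atom $p(y)$ is equivalent to $p(y)\vee\varphi_p(i,y)$, where dynamic predicates occur only positively in the quantifier-free formula $\varphi_p$.
\item The event is idempotent: $E_i(E_i(s))=E_i(s)$ for all $s$ and $i$.
\end{enumerate}
Static atoms and equalities may be negated. The IC event and the relay event are closure events, and so is a customer who also empties the warehouses that supply the shop.

Write $s\le s'$ if $s'$ is obtained from $s$ by making zero or more dynamic atoms true. The maps $E_i$ and $\Sim$ preserve $\le$, and $s\le E_i(s)\le\Sim(s)$. Hence $\Sim^t(s)$ increases to the least state $\cl(s)\ge s$ that is fixed by all the $E_i$. The {\em depth} $d(c)$ of a dynamic ground atom $c$ true in $\cl(s)$ is the least $t$ for which it is true in $\Sim^t(s)$. Let $\delta(n)$ be the largest depth that occurs in states with at most $n$ objects.

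Under {\bf A1} we have $\Rnd(s)=\cl(s)$. Indeed, $\Rnd(s)\le\cl(s)$ by monotonicity, and every $E_i$ fixes $\Rnd(s)$ because $i$ can be placed last. Thus $\delta(n)$ is the number of simultaneous steps needed to reproduce a round.

\subsection{The Logarithmic Bound}

Fix a closure event satisfying {\bf A1} and a state $s$. Let $k$ be the largest arity of a dynamic predicate, let $\kappa$ be the number of constants, and put $b=k+\kappa+1$. In this subsection, atoms are dynamic and ground. Let $\obj(c)$ consist of $K$ and the arguments of $c$. A set $Q$ of objects {\em supports} $c$ if $c$ is true in $\cl(s|(Q\cup\obj(c)))$. By Eq~(\ref{eq:local}), supersets of $Q$ then support $c$ as well. One round on the restricted state derives $c$, so
\begin{equation}\label{eq:trivial}
d(c)\le |Q|+b .
\end{equation}

In the relay domain a minimal support is the interior of a path, and splitting the path at its midpoint halves the support. A general support has no midpoint. What {\bf A1} provides is the freedom to split at {\em any} object.

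\begin{lemma}\label{lem:split}
Suppose that $Q$ supports $c$ and $d(c)>b$. For every $i\in Q$ there is an atom $c'$ supported by $Q\setminus\{i\}$ with $\obj(c')\subseteq\obj(c)\cup\{i\}$ and $d(c')\ge d(c)-b$.
\end{lemma}
\begin{proof}
Let $U=\obj(c)\cup\{i\}$, so $|U|\le b$. Obtain $s'$ from $s$ by applying the events of $Q\setminus U$ in some order. By {\bf A1}, the round on $s|(Q\cup U)$ can be run with $U$ last. By locality, applying the events of $U$ to $s'|U$ therefore makes $c$ true. Again by locality, every atom true in $s'|U$ is supported by $Q\setminus U$, and hence by $Q\setminus\{i\}$. Suppose that all these atoms have depth at most $t=d(c)-b-1$. Then $s'|U\le\Sim^t(s)|U$, so $c$ is true in $\Sim^{t+b}(s)$, a contradiction. \qed
\end{proof}

One split may remove just one object from the support. The next lemma shows that, with so many splits to choose from, a constant number of them will halve it.

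\begin{lemma}\label{lem:dag}
For all $k,M\ge1$ there is a constant $C\ge 1$ with the following property. Let $X$ be a set of $m\ge k$ objects. Consider a directed acyclic graph in which every vertex $v$ carries a $k$-element set $Y(v)\subseteq X$, and each set is carried by at most $M$ vertices. Suppose that for every vertex $v$ other than a sink there are at least $m/4$ objects $i\in X$ for which $v$ has an out-neighbor $w$ with $Y(w)\subseteq Y(v)\cup\{i\}$. Then every vertex has a path of length at most $C$ to a sink.
\end{lemma}

The proof is in the appendix. The idea is that a vertex far from all sinks quickly reaches a constant fraction of the $k$-sets containing some core $Z$. By acyclicity, the vertices reached cannot keep using that same core, and taking their cores together replaces $Z$ by a proper subset. This can happen at most $k$ times. We now have:

\begin{theorem}\label{thm:log}
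For every closure event satisfying {\bf A1}, $\delta(n)=O(\log n)$. Moreover, either $\delta(n)=O(1)$ or $\delta(n)=\Theta(\log n)$.
\end{theorem}
\begin{proof}
Let $M$ be the number of dynamic atoms over $k+\kappa$ objects, and take $C$ from Lemma~\ref{lem:dag}. In the state $s$, let $\Delta(r)$ be the largest depth of an atom supported by at most $r$ objects, or $0$ if there is none. We show that
\begin{equation}\label{eq:halve}
\Delta(r)\le \Delta(\lfloor r/2\rfloor)+b(C+1).
\end{equation}
Since $\Delta(0)\le b$, this gives $\delta(n)\le b+b(C+1)(\log_2 n+1)$.

Let $Q$ support $c_0$, with $|Q|\le r$. If $|Q|<k$ then $d(c_0)\le 2b$ by Eq~(\ref{eq:trivial}). Otherwise let $X$ consist of $Q$ and the arguments of $c_0$, so that $k\le m=|X|\le 2r$. Form a graph whose vertices are the pairs $(Y,c)$ such that $Y$ is a $k$-subset of $X$, $\obj(c)\subseteq Y\cup K$, and $X$ supports $c$. The vertex $(Y,c)$ carries $Y$. It is a sink if $d(c)\le h$, where $h=\Delta(\lfloor r/2\rfloor)+b$.

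For any other vertex $(Y,c)$, choose a smallest $Q'\subseteq X$ that supports $c$. Since $d(c)>h$, we have $|Q'|>r/2\ge m/4$. For each $i\in Q'$ take the atom $c'$ given by Lemma~\ref{lem:split}. It has at most $k$ arguments outside $K$, all in $Y\cup\{i\}$. Thus there is a vertex $(Y',c')$ with $Y'\subseteq Y\cup\{i\}$, and we add an edge to it.

The size of a smallest support inside $X$ decreases along every edge, so the graph is acyclic and Lemma~\ref{lem:dag} applies. A vertex for $c_0$ reaches a sink in at most $C$ steps, and each step lowers the depth by at most $b$. Hence $d(c_0)\le h+bC$, which proves Eq~(\ref{eq:halve}).

The second statement follows by the usual count of proof trees. Let $B\ge2$ exceed the number of atoms in every TVD. If $\delta$ is unbounded, then for every $t$ some state has an atom $c$ of depth exactly $t$. Choose an event that first makes $c$ true, and repeat for the true dynamic atoms read by its TVD. This selects at most $B^t$ objects. Restrict the state to these objects and $\obj(c)$. The atom $c$ is still derived, and restriction cannot lower its depth. Therefore $\delta(B^t+b)\ge t$. \qed
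\end{proof}

One simultaneous step computes each atom as a disjunction, over $i$, of formulas of constant size that are monotone in the dynamic atoms. A round therefore has uniform semi-unbounded circuits of logarithmic depth. Its result can be computed in LOGCFL \cite{Venk91}, and in particular in $\mathrm{NC}^2$.

\smallskip
\noindent{\bf A Finite Test:}
Assumption {\bf A1} refers to infinitely many states. A stronger condition is that the events {\em commute}, that is, $E_iE_j=E_jE_i$ for all $i,j$. By locality this can be checked on states with at most $b+1$ objects. For closure events, the stronger condition costs no expressive power.

\begin{proposition}\label{prop:test}
Suppose that a closure event $E$ is order independent on states with at most $b+1$ objects. Then one can construct a commuting closure event whose round computes the operator $\cl$ of $E$ on all states. Furthermore, $\delta(n)=O(\log n)$ for $E$.
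\end{proposition}

\noindent{\bf Relation to Symbolic Regression:}
Regressing through the events one at a time requires a name for each of the $n$ objects. Combined with standard tools from finite model theory \cite{Immerman99,Libkin04}, Theorem~\ref{thm:log} gives an exponential saving in this count.

\begin{theorem}\label{thm:regr}
(a) Fix a closure event satisfying {\bf A1} and a GFODD $V$. For every $n$, some GFODD with $O(\log n)$ variables equals $V(\Rnd(s))$ on all states with between $2$ and $n$ objects.

\noindent
In the relay domain, the following hold for approximations of $R(\Rnd(s))$ on states with $n$ objects, when $n$ is large.

\noindent
(b) Every GFODD with at most $\frac12\log_3 n$ variables has error at least $\frac12-o(1)$ on some state.

\noindent
(c) Every $\max_x\avg_y$ diagram with at most $n/10$ variables has error at least $\frac14$ on some state.
\end{theorem}

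Part (a) adds both $\max$ and $\min$ aggregations. Part (c) shows that the saving cannot be obtained within the form used by the template method.

\section{Hardness of General Events}

We now drop the closure conditions and use one round to run a sequential computation. There are two obstacles.

The first is that an adversary chooses the order, and so controls which data are read. We therefore take the points of an affine plane over $\mathbb F_q$ as objects, and store instruction $t$ on every pair of points that span a line of slope $t$. Any $q+1$ points include such a pair. Whatever the order, the next instruction is found within $q+1$ events.

The second is that {\bf A1} applies to every state, including corrupted states and states in which too few objects remain. On such a state, some orders might finish the computation while others do not. We therefore store a certificate that all orders finish. It assigns a distinct object, called a token, to each piece of remaining work. Every event consumes one object and completes one piece of work, and the token it releases is used to repair the certificate. States without a valid certificate are rejected in every order.

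\smallskip
\noindent{\bf Elimination Systems:}
It is convenient to describe the computation using function symbols, and to remove them afterwards. Consider nonempty finite structures whose relations and total functions all have positive arity. An {\em elimination rule} $D$ specifies a structure $D_iA$ on $T\setminus\{i\}$, where $T$ is the universe of $A$, $|T|\ge2$, and $i\in T$:
\begin{enumerate}
\item Each new relation $p(y)$ is defined by a quantifier-free, function-free formula in $i,y$.
\item Each new function $f(y)$ is defined by finitely many cases. The conditions are Boolean combinations of function-free atoms in $i,y$ and tests $g(z)=i$. Each result is one of the variables or a term $g(z)$. Here $g$ is a function symbol and $z$ is a tuple of variables from $i,y$.
\end{enumerate}
An {\em elimination system} consists of such a rule, a class $\mathcal W$ defined by a universal sentence, and a quantifier-free, function-free formula $\p{out}(x)$. We require that $A\in\mathcal W$ implies $D_iA\in\mathcal W$; in particular, the new functions must avoid the value $i$. The {\em output} of $A$ for an ordering of $T$ is the value of $\p{out}$ on the last element, after the others have been eliminated in that order. The system is {\em consistent} if, for each $A\in\mathcal W$, all orderings give the same output.

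\begin{lemma}\label{lem:compile}
From an elimination system one can compute an idempotent event that satisfies {\bf A1} if and only if the system is consistent. Each $A\in\mathcal W$ can be mapped in logarithmic space to a state $s_A$ on the same objects, such that a round from $s_A$ sets a unary predicate $\p{acc}(y)$, for all $y$, to the output of $A$ for the order of that round.
\end{lemma}

The {\em greedy independent set} problem is given by a graph on $\{1,\ldots,N\}$. The vertices are considered in increasing order, and a vertex is selected if none of its earlier neighbors was selected. Deciding whether $N$ is selected is P-complete \cite{Cook85}.

\begin{lemma}\label{lem:system}
There is a consistent elimination system, together with a logarithmic space map from graphs to its class $\mathcal W$, whose output is the answer to the greedy independent set problem.
\end{lemma}

Both lemmas are proved in the appendix. Since a round can be executed in polynomial time, they imply:

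\begin{theorem}\label{thm:hard}
There is a deterministic idempotent event, satisfying {\bf A1} on all states, for which deciding whether a given atom is true in $\Rnd(s)$ is P-complete under logarithmic space reductions.
\end{theorem}

Thus, unless NC $=$ P, no parallel procedure with polynomially many processors executes these events in polylogarithmic time. The hardness extends to approximating values. Give the agent only a no-op, use the reward $\avg_y\p{acc}(y)$, and let $\gamma$ be the discount factor. In our construction $\p{acc}$ is false in $s_A$ and nothing changes after the first round. The value of $s_A$ is therefore $\gamma/(1-\gamma)$ or $0$, according to the answer.

Lemma~\ref{lem:compile} also shows that the assumption cannot be checked in general.

\begin{theorem}\label{thm:undec}
It is undecidable whether a given deterministic event satisfies {\bf A1}.
\end{theorem}

\section{Conclusions}

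For closure events, independence of order implies simultaneity up to a logarithmic number of repetitions. This bound is tight, it follows from a finite test, and it gives exact regression with logarithmically many variables. For general events, independence of order is undecidable and is compatible with P-complete computation inside one time step. Extensions of service domain planning beyond {\bf A2} therefore need some further restriction if they are to treat the events in parallel, and closure is one that suffices.

One intermediate case remains open. In Theorem~\ref{thm:hard} complete rounds are independent of order, as {\bf A1} requires, but the intermediate states are not. We do not know whether a round of pairwise commuting events can be P-complete. By Theorem~\ref{thm:log}, such events would have to violate the closure conditions, unless NC $=$ P.

\section*{Appendix}

This appendix contains all the proofs deferred above.

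\section{Proof of Lemma~\ref{lem:dag} (Short Paths to Sinks)}

The case $k=M=1$ is a relative of the fact that digraphs with linear out-degree have short cycles \cite{CS83}. In our setting there may be order $m^k$ vertices and only order $m$ out-neighbors for each, so a different argument is needed.

Call a vertex {\em $L$-far} if it has no path of length at most $L$ to a sink. For $Z\subseteq Y(v)$, say that $v$ {\em $(L,\varepsilon)$-covers} $Z$ if the vertices reachable from $v$ by paths of length between $1$ and $L$ carry at least $\varepsilon m^{k-|Z|}$ distinct sets containing $Z$. We prove the following for $j=1,\ldots,k+1$.

\smallskip
\noindent
$(*_j)$ There are $L_j$ and $\varepsilon_j\in(0,1]$, depending only on $k$ and $M$, such that every $L_j$-far vertex $v$ $(L_j,\varepsilon_j)$-covers some $Z\subseteq Y(v)$ with $|Z|\le k-j$.

\smallskip
\noindent
Statement $(*_{k+1})$ says that no vertex is $L_{k+1}$-far, which is the lemma.

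For $j=1$ take $L_1=M$ and $\varepsilon_1=1/(4k)$. Starting at an $M$-far vertex $v$, follow edges to vertices carrying $Y=Y(v)$ for as long as possible. By acyclicity this stops after at most $M-1$ steps, at a vertex that is not a sink. For at least $m/4$ objects $i$, this vertex has an out-neighbor carrying $(Y\setminus\{a\})\cup\{i\}$, where $a\in Y$ and $i\notin Y$. Some $a$ occurs for at least $m/(4k)$ of these $i$. Take $Z=Y\setminus\{a\}$.

Now assume $(*_j)$ for some $j\le k$, with constants $L$ and $\varepsilon$. Put
\[
H=\lceil 2M/\varepsilon\rceil,\qquad L_{j+1}=(H+1)L,\qquad \varepsilon_{j+1}=\varepsilon^2/2^{2k+1}.
\]
Let $v$ be $L_{j+1}$-far, and let $\mathcal B$ be the set of vertices reachable from $v$ in at most $HL$ steps. Every $w\in\mathcal B$ is $L$-far, so we can fix a set $Z(w)$ as in $(*_j)$. Let $Z=Z(v)$. If $|Z|<k-j$ we are done, so assume $|Z|=k-j$. Call $w\in\mathcal B$ {\em loyal} if $Z(w)=Z$. Loyal vertices carry supersets of $Z$, so there are at most $Mm^j$ of them. Let $\mathcal Y$ be the family of supersets of $Z$ carried by vertices of $\mathcal B$ that are not loyal.

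We claim that $|\mathcal Y|\ge\varepsilon m^j/2$. Suppose not, and fix a topological order in which all edges point forward. Let $v_0=v$. For $r=0,\ldots,H-1$, let $F_r$ be the set of loyal vertices reachable from $v_r$ by paths of length between $1$ and $L$, and let $v_{r+1}$ be its last element. These paths stay in $\mathcal B$. Since $v_r$ covers $Z$ and $|\mathcal Y|<\varepsilon m^j/2$, we have $|F_r|>\varepsilon m^j/2$; in particular $v_{r+1}$ exists. All of $F_{r+1}$ comes after all of $F_r$, so the sets are disjoint. This gives more than $H\varepsilon m^j/2\ge Mm^j$ loyal vertices, a contradiction.

If $j=k$ then every $Z(w)$ is empty, all vertices of $\mathcal B$ are loyal, and the claim is impossible. Hence $v$ does not exist, proving $(*_{k+1})$.

If $j<k$, choose for each $Y\in\mathcal Y$ a vertex $w\in\mathcal B$ that carries $Y$ and is not loyal, and put $Z_Y=Z(w)\subseteq Y$. Since $|Z_Y|\le|Z|$ and $Z_Y\ne Z$, the set $Z_Y\cap Z$ is a proper subset of $Z$. The pair $(Z_Y\cap Z,\,|Z_Y\setminus Z|)$ takes at most $2^{k-j}(j+1)\le2^k$ values. Thus one value $(Z',\ell)$ occurs for at least $\varepsilon m^j/2^{k+1}$ sets $Y$.

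Among these, a given set $Z_Y$ arises from at most $m^{j-\ell}$ sets $Y$, because $Y$ contains $Z\cup Z_Y$, which has $k-j+\ell$ elements. So at least $\varepsilon m^\ell/2^{k+1}$ distinct sets $Z_Y$ occur. By $(*_j)$, each is contained in at least $\varepsilon m^{k-|Z'|-\ell}$ sets carried by vertices reachable from $v$ in between $1$ and $L_{j+1}$ steps. All of these sets contain $Z'$, and each is counted at most $2^k$ times. Their number is therefore at least $\varepsilon_{j+1}m^{k-|Z'|}$. As $Z'\subseteq Y(v)$ and $|Z'|\le k-j-1$, this proves $(*_{j+1})$. \qed

\section{Proof of Proposition~\ref{prop:test} (A Finite Test)}

Define an event $E'$ by making a dynamic atom $c$ true in $E'_i(s)$ exactly when it is true in $\cl(s|U)$, where $U=\obj(c)\cup\{i\}$. By hypothesis, on at most $b+1$ objects $\cl$ is computed by any sequence of events that includes all the objects. The TVD of $E'$ is therefore obtained by composing those of $E$ at $i$, at the arguments of $c$, and at the constants. It has the required positive form.

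We have $E_i\le E'_i\le\cl$, so $E$ and $E'$ have the same common fixed points and the same operator $\cl$. Also $s|U\le E'_i(s)|U\le\cl(s|U)$, which shows that $E'_i$ is idempotent.

Let $W=U\cup\{j\}$. We claim that $c$ is true in $E'_iE'_j(s)$ if and only if it is true in $\cl(s|W)$. The forward direction follows from locality. The converse is immediate if $j\in U$. Otherwise run the round of $E$ on $s|W$ with $j$ first. This shows that $c$ is true in $\cl(E_j(s)|U)\le\cl(E'_j(s)|U)$, as required.

The set $W$ is symmetric in $i$ and $j$, so $E'$ commutes and satisfies {\bf A1}. Finally, $E'_i(s)\le\Sim^b(s)$ for every $i$, where $\Sim$ refers to $E$. The bound for $E$ thus follows from Theorem~\ref{thm:log} applied to $E'$. \qed

\section{Proof of Theorem~\ref{thm:regr} (Variables Needed for Regression)}

For (a) we use the quantifier block form of an inductive definition \cite[Ch.~4]{Immerman99}. With at least two objects, the equality pattern of a tuple of fixed length can select among any fixed number of alternatives. Let $(z,y)$, with $|y|=k$, name the atom whose dynamic predicate is selected by $z$ and whose arguments form a prefix of $y$. Let $\tau_0(z,y)$ be a quantifier-free formula saying that this atom is true. Write each dynamic TVD in disjunctive normal form, with all dynamic atoms positive, and set
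\[
\tau_{t+1}(z,y)=\exists i\,\exists w\,\forall z'\,\forall y'\,\big[\alpha\wedge(\beta\rightarrow\tau_t(z',y'))\big].
\]
Here $\alpha$ says that $w$ selects a term of the TVD of the named atom under $E(i)$, and that the static and equality literals of that term hold. The formula $\beta$ says that $(z',y')$ names a dynamic atom of that term. Both are quantifier-free.

By induction $\tau_t$ defines $\Sim^t(s)$. Since $\tau_t$ occurs once in $\tau_{t+1}$, it has a prenex form with $O(t)$ variables. Take $t=\delta(n)=O(\log n)$. The open part of $V$, evaluated in $\Rnd(s)$, is a sum $\sum_\ell a_\ell[\psi_\ell]$ with a fixed number of terms. Here $a_\ell\ge0$, and $\psi_\ell$ is a fixed Boolean combination of static atoms, equalities and instances of $\tau_t$. Put the $\psi_\ell$ in prenex form with disjoint bound variables, and read $\exists,\forall$ as $\max,\min$. These aggregations can be moved in front of the sum. Placing them after the aggregations of $V$ gives the diagram.

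For (b) we use Hanf locality. For tuples $x,x'$ of objects, write $(s,x)\sim_r(s',x')$ if there is a bijection $h$ between the objects such that, for every $o$, the radius $r$ neighborhoods of $(x,o)$ and $(x',h(o))$ are isomorphic as structures with distinguished tuples. It is known that $(s,x)\sim_{3r+1}(s',x')$ implies the existence of a bijection $h$ with $(s,x,o)\sim_r(s',x',h(o))$ for all $o$ \cite[Ch.~4]{Libkin04}. Each aggregation depends only on the multiset of its arguments. By induction, states with $s\sim_{3^v}s'$ receive the same value from every GFODD with $v$ variables.

Let $r=3^v\le\sqrt n$. Let $s$ be the directed path $1\to2\to\cdots\to n$, whose only depot is $1$. Let $s'$ consist of such a path on $2r+2$ objects and a disjoint directed cycle on the rest. For large $n$, the two states have the same number of radius $r$ neighborhoods of each type, so $s\sim_r s'$. Their rewards after a round are $(n-1)/n$ and $(2r+1)/n$. This proves (b).

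For (c), take the same path $s$ and a tuple $x$ that attains the maximum in the diagram. The objects of $x$ touch at most $n/5$ edges. For large $n$ there are untouched edges $(p,p+1)$ and $(q,q+1)$ with $p\le n/4$ and $q\ge3n/4$. Replace them by $(p,q+1)$ and $(q,p+1)$. Each changed atom involves two distinct objects outside $x$, so $f(x,y)$ is unchanged for every $y$. The value of the diagram therefore does not decrease. The reward after a round decreases by $(q-p)/n\ge1/2$, so the error is at least $1/4$ on one of the two states. \qed

\section{Proof of Lemma~\ref{lem:compile} (From Elimination Systems to Events)}

We use a partial successor relation constrained by a universal sentence, a device associated with Tait's counterexample \cite{Tait59}, and maintain it by the list technique of \cite{GMS12}.

\smallskip
\noindent{\bf Codes:}
Add predicates $<$, $\p{Succ}$, $\p{First}$ and $\p{Last}$, and replace each function symbol $f$ by two predicates $f^{\le}(y,u)$ and $f^{\ge}(y,u)$. Write $f^=$ for their conjunction. A {\em code} of $A$ interprets $<$ as a linear order, with its successor relation and endpoints, and interprets the two predicates as $f(y)\le u$ and $f(y)\ge u$. Let $\theta$ be a universal sentence expressing the following.
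\begin{enumerate}
\item The relation $<$ is a linear order. If $\p{Succ}(u,u')$ then $u'$ is the successor of $u$. If $\p{First}(u)$ then $u$ is least, and if $\p{Last}(u)$ then $u$ is greatest.
\item Each set $f^\le(y,\cdot)$ is upward closed. Also $\p{Last}(u)$ implies $f^\le(y,u)$, and $\p{First}(u)$ implies $f^\ge(y,u)$. If $\p{Succ}(u,u')$ then exactly one of $f^\le(y,u)$ and $f^\ge(y,u')$ holds.
\item The sentence defining $\mathcal W$ holds, after each term $f(y)$, innermost first, is replaced by a universally quantified variable $u$ with the premise $f^=(y,u)$.
\end{enumerate}
Call a structure satisfying item 1 {\em complete} if the converses of its three implications also hold. In a complete structure satisfying item 2, $f^\le(y,\cdot)$ is $\{u:u\ge a\}$ for a unique $a$, and $f^\ge(y,\cdot)$ is then $\{u:u\le a\}$. Thus the complete models of $\theta$ are exactly the codes of members of $\mathcal W$.

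\smallskip
\noindent{\bf Elimination on Codes:}
We define a quantifier-free rule $\hat D$ on all structures of this relational signature. It restricts $<$, updates the original relations as $D$ does, and sets
\begin{align*}
\p{Succ}(u,u')&:=\p{Succ}(u,u')\vee(\p{Succ}(u,i)\wedge\p{Succ}(i,u')),\\
\p{First}(u)&:=\p{First}(u)\vee(\p{First}(i)\wedge\p{Succ}(i,u)),\\
\p{Last}(u)&:=\p{Last}(u)\vee(\p{Succ}(u,i)\wedge\p{Last}(i)).
\end{align*}
For $f^\le(y,u)$ it follows the cases of $D$. A test $g(z)=i$ becomes $g^=(z,i)$, a result $g(z)$ becomes $g^\le(z,u)$, and a result that is a variable $x$ becomes $x\le u$. The predicate $f^\ge$ is treated in the same way. This takes a code of $A\in\mathcal W$ to a code of $D_iA$.

The rule $\hat D$ preserves item 1 and, given item 1, preserves both completeness and incompleteness. To see this, consider the gaps of the order, including those at its two ends. A structure is complete when every gap has its $\p{Succ}$, $\p{First}$ or $\p{Last}$ atom. Removing $i$ merges two gaps, and the merged gap has its atom exactly when both had theirs.

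\smallskip
\noindent{\bf Recording Violations:}
Write $\theta=\forall x_1\ldots\forall x_m\,\chi$, with $\chi$ quantifier-free, and add an $m$-ary predicate $\p{Alarm}$. Call a set of objects {\em bad} if some $m$-tuple over it, with repetitions allowed, falsifies $\chi$ or satisfies $\p{Alarm}$. Extend $\hat D_i$ by making $\p{Alarm}(y)$ true exactly when the set consisting of $i$ and the entries of $y$ was bad. This condition is quantifier-free.

If the universe is bad, it remains bad after elimination: take any $y$ that includes the surviving entries of an offending tuple. If the universe is not bad, the next structure has no alarms.

\smallskip
\noindent{\bf The Event:}
Add unary predicates $\p{Alive}$ and $\p{acc}$. If $\p{Alive}(i)$ is false then $E(i)$ does nothing. Otherwise it makes the following changes, all evaluated in the current state.
\begin{enumerate}
\item Each atom of the code signature or of $\p{Alarm}$ whose arguments are all alive becomes false if $i$ is one of its arguments. Otherwise it is updated by $\hat D_i$.
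\item $\p{Alive}(i)$ becomes false.
\item For every object $y$, $\p{acc}(y)$ is set to true if $\{i\}$ is not bad and $\p{First}(i)\wedge\p{Last}(i)\wedge\p{out}(i)$ holds, and to false otherwise.
\end{enumerate}
These are TVDs, and the event is idempotent.

Consider a round from an arbitrary state, and let $T$ be the set of objects that are initially alive. If $T$ is empty nothing changes. Otherwise, at the end no object is alive, all code and alarm atoms over $T$ are false, and those with an argument outside $T$ are unchanged. Only $\p{acc}$ can depend on the order. The structure on the alive objects evolves by $\hat D$, and the final value of $\p{acc}$ is computed from the last one-element structure. There are three cases for the initial structure on $T$.

If it is bad, so is the last structure, and $\p{acc}$ is false for every order. If it is not bad but is incomplete, the last structure is incomplete. Then $\p{First}(i)\wedge\p{Last}(i)$ fails there, and again $\p{acc}$ is false for every order. In the remaining case it is a code of some $A\in\mathcal W$ without alarms. All later structures are then codes without alarms, and $\p{acc}$ is the output of $A$ for the order induced on $T$.

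Let $s_A$ be the code of $A$ for the order in which its elements are listed, with all objects alive and with $\p{Alarm}$ and $\p{acc}$ empty. Both claims of the lemma follow. \qed

\section{Proof of Lemma~\ref{lem:system} (A P-Complete Consistent System)}

\noindent{\bf Configurations:}
A {\em configuration} on a nonempty set $T$ consists of:
\begin{itemize}
\item a graph on {\em stages} $1,\ldots,N$, where $N\ge1$, and a set of {\em blocked} stages;
\item a partial coloring $\col:T^2\to\{1,\ldots,N\}$;
\item functions $\varphi_t,\psi_t:T\to T$ for every stage $t$.
\end{itemize}
Call $x$ {\em marked} if $\col(x,x)=1$. Let $T_1$ be the set of unmarked elements, and let $T_t=T$ for $t>1$. We require two conditions.

\smallskip
\noindent
(C1) If $x,x'\in T_t$ are distinct and $\varphi_t(x)=\varphi_t(x')$, then $\col(x,x')=t$.

\noindent
(C2) The $2N$ sets $\varphi_t(T_t)$ and $\psi_t(T)$ are pairwise disjoint.

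\smallskip
\noindent
The elements of the sets in (C2) are the {\em tokens}. To obtain the {\em value} of a configuration, process the stages in increasing order, where processing an unblocked stage blocks its later neighbors. The value is true if stage $N$ remains unblocked.

Every stage $t$ is the color of some pair. If $T_t=T$, then $\varphi_t$ is not surjective by (C2), so it is not injective and (C1) applies. Otherwise $t=1$ and some element is marked.

\smallskip
\noindent{\bf Representation:}
For pairs $e,e'\in T^2$ we use the following relations, all false if an argument is uncolored. The relation $\p{Le}(e,e')$ means $\col(e)\le\col(e')$, and $\p{Next}(e,e')$ means $\col(e')=\col(e)+1$. The relations $\p{Cur}(e)$, $\p{Fin}(e)$ and $\p{Blk}(e)$ mean that $\col(e)$ is $1$, is $N$, and is blocked, respectively. The relation $\p{Adj}(e,e')$ means that $\col(e')$ is a later neighbor of $\col(e)$.

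There are four functions. We put $\varphi=\varphi_1$ and $\psi=\psi_1$. If $\col(e)=t<N$, then $\Phi(e,x)=\varphi_{t+1}(x)$ and $\Psi(e,x)=\psi_{t+1}(x)$. Their other values are arbitrary.

Let $\mathcal W$ be the class of these representations. Its members satisfy the following universal statements, in which a pair is called colored if $\p{Le}(e,e)$ holds, and {\em inner} if it is colored and $\p{Fin}(e)$ fails.
\begin{enumerate}
\item $\p{Le}$ is a total preorder on the colored pairs. All six relations hold only on colored pairs and respect the associated equivalence. The functions $\Phi(e,\cdot)$ and $\Psi(e,\cdot)$ respect it on inner pairs.
\item $\p{Cur}$ pairs are minimal and $\p{Fin}$ pairs are maximal. Both $\p{Adj}(e,e')$ and $\p{Next}(e,e')$ imply that $e'$ is strictly above $e$. In the case of $\p{Next}$, no colored pair lies strictly between them.
\item For distinct $x,x'$, if $\varphi(x)=\varphi(x')$ and neither $\p{Cur}(x,x)$ nor $\p{Cur}(x',x')$ holds, then $\p{Cur}(x,x')$. For distinct $x,x'$ and inner $e$, if $\Phi(e,x)=\Phi(e,x')$ then $\p{Next}(e,(x,x'))$.
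\item Consider the terms $\varphi(x)$ with $\neg\p{Cur}(x,x)$, the terms $\psi(x)$, and the terms $\Phi(e,x)$ and $\Psi(e,x)$ with $e$ inner. Two such terms have different values whenever their function symbols differ or their pairs $e$ are inequivalent.
\end{enumerate}
Conversely, take a finite model of these statements. The pigeonhole argument above, using items 3 and 4, shows that a $\p{Cur}$ pair exists and that every inner pair has a $\p{Next}$ pair. Number the equivalence classes $1,\ldots,N$ in increasing order. Then $\p{Cur}$ is exactly the first class, $\p{Fin}$ is exactly the last, and $\p{Next}$ is the full successor relation on classes. Items 3 and 4 become (C1) and (C2). Thus the statements define $\mathcal W$.

\smallskip
\noindent{\bf The Rule:}
To eliminate $i$, we modify the configuration and choose a released token $\rho$.
\begin{enumerate}
\item If $i$ is unmarked, set $\col(x,x)=1$ for every $x\ne i$ with $\col(i,x)=1$. Let $\rho=\varphi_1(i)$.
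\item If $i$ is marked and $N>1$, let $\rho=\psi_1(i)$. Process stage 1, delete it, uncolor its pairs, and renumber the other stages from 1.
\item If $i$ is marked and $N=1$, set $\col(x,x)=1$ for every $x$. Let $\rho=\psi_1(i)$.
\end{enumerate}
Then restrict all arguments to $T\setminus\{i\}$, and replace each function value equal to $i$ by $\rho$. If $\rho$ is itself $i$, use the first argument of the function instead.

The result is a configuration. In case 1, (C1) shows that every other unmarked $x$ with $\varphi_1(x)=\rho$ becomes marked. In case 2, the stage that owned $\rho$ disappears. In both cases, by (C2), the tokens that remain before the replacement are old tokens different from $\rho$. If $\rho=i$, none of them is replaced. Otherwise the replacement is injective on them. The colors of pairs of distinct elements are retained for all surviving stages, so (C1) and (C2) continue to hold. In case 3, there is one stage and the new set $T_1$ is empty, so both conditions are trivial. The value is unchanged in all three cases.

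We next check that this is an elimination rule. The cases are distinguished by $\p{Cur}(i,i)$ and $\p{Fin}(i,i)$. In cases 1 and 3, all relations, as well as $\Phi$ and $\Psi$, are copied after a substitution in each pair argument. In case 1, a diagonal pair $(x,x)$ with $\p{Cur}(i,x)$ is read as $(i,x)$. In case 3, every diagonal pair is read as $(i,i)$. In case 2, the old $\p{Cur}$ pairs are removed from every relation. For the other pairs $e$, and for all $x$, we set
\begin{align*}
\p{Cur}(e)&:=\p{Next}((i,i),e),\\
\p{Blk}(e)&:=\p{Blk}(e)\vee\big(\neg\p{Blk}(i,i)\wedge\p{Adj}((i,i),e)\big),\\
\varphi(x)&:=\Phi((i,i),x),\qquad \psi(x):=\Psi((i,i),x).
\end{align*}
Everything else is copied. The final replacement needs only tests of the form $g(z)=i$, and its new results are $\varphi(i)$, $\psi(i)$ or a variable.

When one element $x$ remains there is only one pair. Since every stage is a color, $N=1$ and $\col(x,x)=1$. The formula $\p{out}(x)=\neg\p{Blk}(x,x)$ thus returns the value of the initial configuration for every order, and the system is consistent.

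\smallskip
\noindent{\bf The Reduction:}
Given a graph on $\{1,\ldots,N\}$, choose a prime $q$ with $N<q\le2N$ and let $T=\mathbb F_q^2$. No stage is blocked. For $t=1,\ldots,N$ put
\[
\varphi_t(u,v)=(t,\,v-tu),\qquad \psi_t(u,v)=(0,t).
\]
Give a pair of distinct points color $t$ if they have the same image under $\varphi_t$, and leave all other pairs uncolored. Two distinct points determine at most one slope, so the coloring is well defined and (C1) holds. The ranges $\{t\}\times\mathbb F_q$ and $\{(0,t)\}$ are pairwise disjoint, which gives (C2). The representation is computable in logarithmic space, and its value is true exactly when vertex $N$ is selected. \qed

\section{Proof of Theorem~\ref{thm:undec} (Undecidability of A1)}

By Trakhtenbrot's theorem \cite[Ch.~9]{Libkin04}, it is undecidable whether a relational first order sentence $\eta$ has a finite model with at least two elements. Let $\eta^*$ be a universal Skolem form of $\eta$, with Skolem constants represented by unary functions required to be constant. Add unary predicates $\p{Fresh}$, $\p{Out}$ and $U$. Let $\mathcal W$ consist of the structures in which each of $\p{Fresh}$ and $\p{Out}$ holds everywhere or nowhere, and in which $\eta^*$ holds if $\p{Fresh}$ does. This is a universal condition.

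The rule makes $\p{Fresh}$ false, makes every function return its first argument, and sets
\[
\p{Out}(y):=(\p{Fresh}(i)\wedge U(i))\vee(\neg\p{Fresh}(i)\wedge\p{Out}(i)).
\]
The other relations are restricted. This rule preserves $\mathcal W$. Take $\p{out}(x)=\p{Out}(x)$.

For a fresh structure with at least two elements, the output is the value of $U$ on the first element eliminated. For every other member of $\mathcal W$ it is the initial value of $\p{Out}$. Since $U$ is unconstrained, the system is inconsistent exactly when $\eta$ has a finite model with at least two elements. Lemma~\ref{lem:compile} turns the system into an event that violates {\bf A1} in exactly this case. \qed

\end{document}
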